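# The price of missing anchor words in identifiable topic models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic Latent Semantic Indexing model, the expected word frequencies of a corpus factor into a topic-word matrix and a matrix of topic weights. Most guarantees for estimating the topics assume that every topic has an anchor word, although the factorization can be unique without this. We determine how much accuracy can be lost when uniqueness is kept and anchor words are dropped.

Consider full-rank models with a unique factorization and $K$ topics, at most $r$ of which lack an anchor word. At every such model, the error in the topics is at most a constant times a power $\theta$ of the error in the expected frequencies. For $r\le 1$ one can take $\theta=1$. For $K\ge 11$ and $5\le r\le K$, we prove that the worst exponent is $(eK/r)^{-\Theta(r^2)}$. At a fixed model, the exponent $\theta$ gives an $\ell_1$-error of order at most $N^{-\theta/2}$ as the document length $N$ grows.

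The slow rates require no tuning of parameter values. We give patterns of zeros such that every model with the pattern is identifiable, the maximum likelihood estimator converges at exactly the slow rate, and no estimator does better uniformly over nearby identifiable models. In particular, there are identifiable models with Zipf-type word frequencies near which an error inverse polynomial in $K$ requires a corpus of $2^{2^{\Omega(K^2)}}$ words.

## 1 Introduction

Topics are estimated in order to be interpreted, so a basic requirement on a topic model is that the distribution of the data determine them. Anchor words are the usual way to meet this requirement, and much work has gone into weakening that assumption. This paper asks what happens to the rate of convergence when it is weakened all the way to identifiability.

### 1.1 The statistical model

We work with the probabilistic Latent Semantic Indexing (pLSI) model of Hofmann (1999), with $p$ words, $n$ documents of length $N$, and $K\ge2$ topics. A *model* is a pair of nonnegative matrices $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ whose columns sum to one. Put $D_0=AW$. The observed frequency matrix $D$ has independent columns with
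$$ND_{*i}\sim\mathrm{Multinomial}(N,[D_0]_{*i}).$$
We write $Z=D-D_0$. The number $K$ is known, and the loss is
$$\mathcal L(\hat A,A)=\min_\Pi\|\hat A\Pi-A\|_1,$$
where $\Pi$ ranges over permutation matrices.

**Definition 1 (Identifiability and anchor words).** A pair $(A,W)$ of nonnegative matrices is *identifiable* if both have rank $K$ and every nonnegative factorization of $AW$ with inner dimension $K$ is obtained from $(A,W)$ by relabeling and rescaling the topics. A word is an *anchor word* for topic $k$ if its row of $A$ is nonzero only in column $k$. A topic with no anchor word is *unanchored*, and $A$ is *separable* if no topic is unanchored.

Identifiability in this sense concerns $A$ and $W$ together. Separability alone gives uniqueness only among separable factorizations.

### 1.2 Related works and unaddressed issues

#### 1.2.1 Rates under separability

Separability was introduced by Donoho and Stodden (2003) and used for topic models by Arora, Ge and Moitra (2012). Under further regularity conditions, it yields the rate $\sqrt{p/(nN)}$ up to logarithms for fixed $K$ (Bing, Bunea and Wegkamp, 2020; Ke and Wang, 2022, 2024).

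Tran, Liu and Donnat (2023), whose paper is our starting point, treat very large vocabularies. They express Zipf's law as a condition on the decreasingly ordered entries of each topic:
$$\max_{j,k}\ jA_{(j)k}^q\le s,\qquad 0<q<1. \tag{1}$$
For well-conditioned models with sufficiently frequent anchor words, they obtain the error bound $(nN)^{-1/4}+s(nN)^{-(1-q)/2}$, up to logarithms.

#### 1.2.2 Relaxations of separability

Tran, Liu and Donnat stress that uniqueness does not require separability. Their analysis needs it only for a Lipschitz bound in the vertex hunting step, and they show that the $\alpha$-uniqueness condition of Javadi and Montanari (2020) can supply this bound instead. Other substitutes are subset separability (Ge and Zou, 2015) and sufficiently scattered weights (Chen et al., 2023). The last paper raises the question of optimal rates without separability.

These are particular sufficient conditions, and they leave open what uniqueness itself provides. One might hope that it always gives a Lipschitz bound, or at worst a square-root bound, so that $K$ would still affect only the constants. We show that $K$ enters the exponent, in a way governed by the number of unanchored topics.

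#### 1.2.3 Singular models and nonnegative matrix factorization

Slow rates are familiar in finite mixtures. The worst-case rate for $K$ strongly identifiable univariate components is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018), and it is caused by components that merge. For topic models with a known law of the weights, Wang (2019) obtained the rate $n^{-1/4}$ without linear independence of the topics. In our examples the topics are linearly independent and well separated.

Krone and Kubjas (2021) characterized first-order rigidity of nonnegative factorizations and gave a unique factorization that lacks it. Shitov (2016) proved that sets of nonnegative factorizations can encode systems of polynomial equations. We know of no earlier work that determines the worst stability exponent of a unique factorization in terms of its rank or its number of unanchored topics.

### 1.3 Our contributions

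- We determine the logarithm of the worst stability exponent up to numerical constants, for $K\ge11$ topics of which at most $r\ge5$ are unanchored (Theorem 1).
- We give an estimator whose error for long documents is controlled by this exponent. Under (1), the bound is free of $p$, provided a fixed set of words and documents identifies the model (Theorem 2).
- We construct patterns of zeros that force both identifiability and a slow rate, whatever the values of the nonzero entries. The lower bound is non-asymptotic and compares two identifiable models (Theorem 3).
- We find the exact rate of the maximum likelihood estimator, as $N\to\infty$, at every fixed model with such a pattern (Theorem 4).

### 1.4 Notations

We write $[m]=\{1,\dots,m\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and all matrix inequalities, are entrywise. The matrices $Q_{J*}$ and $Q_{*I}$ consist of the rows in $J$ and the columns in $I$. We identify a word with its row of $A$ and a document with its column of $W$.

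The letter $C^*$ denotes a numerical constant. The constants $c$ and $C$, and those in $O(\cdot)$ and $\asymp$, may depend on the fixed model or core under discussion. All constants may change from line to line.

## 2 Estimating $A$ without separability

### 2.1 The oracle problem of recovering $A$ from an approximation of $D_0$

**Definition 2 (Stability exponent).** For an identifiable model, $\theta(A,W)$ is the supremum of those $\theta\in(0,1]$ for which there is a constant $C$ such that
$$\mathcal L(A',A)\le C\|A'W'-AW\|_\infty^\theta$$
for all models $(A',W')$ of the same dimensions. Let $\theta^*(K,r)$ be the infimum of $\theta(A,W)$ over all $p$, all $n$, and all identifiable models with $K$ topics of which at most $r$ are unanchored.

Put
$$\underline\theta(K,r)=1\quad(r\le1),\qquad\underline\theta(K,r)=(22K/r)^{-2r^2}\quad(2\le r\le K).$$

**Theorem 1 (The price of missing anchor words).** For all $0\le r\le K$, we have $\theta^*(K,r)\ge\underline\theta(K,r)$. If $K\ge11$ and $5\le r\le K$, then
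$$\frac{r^2}{1600}\log\frac{eK}{r}\ \le\ \log\frac1{\theta^*(K,r)}\ \le\ 7r^2\log\frac{eK}{r}.$$

The proof is completed in Appendix E. One unanchored topic costs nothing in the exponent. With a fixed number $r\ge5$ of them, $1/\theta^*$ grows polynomially in $K$. When a fixed fraction of the topics may be unanchored, $1/\theta^*=2^{\Theta(K^2)}$.

### 2.2 Estimation procedure for $A$ given $D$

For a bound that is uniform in $p$ and $n$, we fix only the part of the model responsible for identifiability.

**Definition 3 (Core).** A *core* is an identifiable pair $(A^\circ,W^\circ)$ with entries in $[0,1]$ such that the columns of $W^\circ$ sum to one. A model *contains* the core if $A_{J*}=A^\circ$ and $W_{*I}=W^\circ$ for some index sets $J$ and $I$.

Every identifiable model is a core of itself. The following procedure requires no knowledge of the core.

**Definition 4 (Estimation procedure).**

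1. (Factorization) Let $(\tilde A,\hat W)$ minimize $\|D-A'W'\|_\infty$ over all models $(A',W')$.
2. (Refitting) Let $\hat A$ minimize $\max_i\|D_{*i}-A'\hat W_{*i}\|_1$ over all $A'$ whose columns are probability vectors.

**Theorem 2 (Estimation error).** Fix a core with $r$ unanchored topics, and let $\theta=\underline\theta(K,r)$. There is a constant $C$, depending only on the core, such that for every model containing it and every $N$,
$$\mathbb E\,\mathcal L(\hat A,A)\le C\left[\Big(\frac{\log 2n}{N}\Big)^{\theta/2}+\sum_{j=1}^p\min\Big(h_j,\sqrt{h_j/N}\Big)\right],\qquad h_j=\sum_kA_{jk}.$$
Under (1), the sum is at most $2K\sqrt{sN^{q-1}/(1-q)}$.

The proof is in Appendix B.

**Remark 1.** The bound is informative only for long documents, $N\gg\log n$. If $n$ is at most a fixed power of $N$, its first term is at most a constant times $(nN)^{-c\theta}$, where $c$ depends only on that power. We make no claim of computational efficiency for the procedure.

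### 2.3 Lower bounds and exact rates

**Definition 5 (Pattern and regularity).** A *pattern* prescribes the supports of the first $p_0$ words and the first $n_0$ documents. A model *has the pattern* if these have exactly the prescribed supports and all further words and documents, if any, are entrywise positive.

For $0<\kappa\le1/K$, such a model is *$\kappa$-regular* if:

- the nonzero entries of $W$ and of the first $p_0$ rows of $A$ are at least $\kappa$;
- in each further row of $A$, the smallest entry is at least $\kappa$ times the largest.

Every model with a given pattern is $\kappa$-regular for some $\kappa$. The further words may be arbitrarily numerous and arbitrarily rare.

**Theorem 3 (Identifiable models with slow rates).** Let $g\ge1$, $d\ge2$ and $K\ge4gd+2g+1$ be integers, and put $\Delta=d^{g^2}$. There is a pattern with $K\le p_0,n_0\le C^*K^2$ for which the following hold.

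(a) Every model with the pattern is identifiable, has exactly $6g-1$ unanchored topics, and satisfies $\theta(A,W)=1/\Delta$.

(b) Let $(A,W)$ be a $\kappa$-regular model with the pattern, and let $N\ge1$. There is an identifiable model $(A',W')$ of the same dimensions, with at most $6g-1$ unanchored topics, such that
$$\mathcal L(A',A)\ge\kappa^{C^*}(nN)^{-1/(2\Delta)} \tag{2}$$
and the two laws of $D$ are within total variation distance $1/2$. Consequently, every estimator has loss at least half the right side of (2), with probability at least $1/4$, under one of the two models.

For estimators that fit the data, the slow rate appears at the fixed model itself.

**Theorem 4 (Exact rate of maximum likelihood).** Fix a model with the pattern of Theorem 3, and let $N\to\infty$. Let $(\hat A,\hat W)$ be a maximum likelihood estimator over all models of the same dimensions. Then
$$\mathbb E\,\mathcal L(\hat A,A)\asymp N^{-1/(2\Delta)}.$$
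The same holds for every model-valued estimator satisfying $\mathbb E\|\hat A\hat W-D_0\|_\infty\le C/\sqrt N$ uniformly over these models.

Both theorems are proved in Appendix E. Here are some instances.

| $(g,d)$ | Topics | Unanchored topics | Exact rate |
|---|---|---|---|
| $(1,d)$ | $4d+3$ | 5 | $N^{-1/(2d)}$ |
| $(2,2)$ | 21 | 11 | $N^{-1/32}$ |
| $(2,6)$ | 53 | 11 | $N^{-1/2592}$ |
| $(5,2)$ | 51 | 29 | $N^{-1/2^{26}}$ |

**Remark 2 (Zipf's law and conditioning do not help).** Let $p>p_0$ and $n\ge n_0+K$. Give each nonzero entry of the first $p_0$ words the value $1/(2p_0)$, and spread the remaining mass of each topic over the other words in proportion to $1,2^{-1/q},3^{-1/q},\dots$. Make the first $n_0$ documents uniform on their supports, and let the others cycle through the vectors $\frac12e_k+\frac1{2K}\mathbf 1$.

This model satisfies (1) with $s=p_0+1$. The quantities $\sigma_K(A)$, $\sigma_K(WW^T/n)$ and $\min_{k,l}(A^TA)_{kl}$ are bounded below in terms of $K$ and $q$ only. It therefore meets every assumption that Tran, Liu and Donnat place on the model except separability.

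The model is $\kappa$-regular with $\kappa=1/(2p_0)$. Take $d=2$ and $g=\lfloor(K-1)/10\rfloor$. Then the right side of (2) is at least $K^{-C^*}$ whenever $nN\le4^{2^{g^2}}$. This is the doubly exponential bound in the abstract.

**Remark 3 (Confidence sets).** Suppose a confidence set for $A$, up to relabeling, has coverage $0.9$ over identifiable models. Under $(A,W)$ it contains both $A$ and $A'$ with probability at least $0.3$. So (2) also bounds its diameter from below at the model $(A,W)$ itself.

### 2.4 How the exponent arises

Every competing factorization has the form $(AQ,Q^{-1}W)$. An anchor word fixes the corresponding row of $Q$ to first order. What remains is nonlinear in $O(r^2)$ variables and linear in at most $rK$ others. Kollár (1999) bounded Łojasiewicz exponents by counting critical points. We adapt his argument to count the two groups of variables separately, which gives $\underline\theta(K,r)$.

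For the lower bound we use the classical chain $x_{i+1}=x_i^d$ (see Example 1 of Kollár, 1999). Changing its last term from $0$ to $\epsilon^\Delta$ changes its first term from $0$ to $\epsilon$. There are two difficulties.

First, $g^2$ links must fit into $O(g)$ unanchored topics. We compute them all inside one matrix product and order the variables so that the cross terms are negligible. This is in the spirit of Strassen's (1987) degeneration of matrix multiplication to independent products.

Second, the equations must survive arbitrary changes of the nonzero entries. We obtain each of them from a word that cannot occur in a certain document, so that only the supports matter.

## 3 Conclusion and future works

At a fixed model, identifiability always gives a polynomial rate in the document length. For $K\ge11$ and $r\ge5$, the worst exponent is $(eK/r)^{-\Theta(r^2)}$. Quantitative conditions such as $\alpha$-uniqueness therefore cannot be replaced by uniqueness in the existing error bounds, even for generic values of the nonzero parameters.

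Several questions remain. We have not determined the worst exponent for $2\le r\le4$ or for $K\le10$, nor the best constants in Theorem 1. Our upper bound does not cover documents of bounded length. Finally, our patterns are specially designed, and it would be useful to know which exponents occur for randomly drawn sparse supports.

## References

S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.

X. Bing, F. Bunea and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*, 26, 2020.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Y. Chen, S. He, Y. Yang and F. Liang. Learning topic models: identifiability and finite-sample analysis. *JASA*, 118, 2023.

D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*, 2003.

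R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. *ICML*, 2015.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

T. Hofmann. Probabilistic latent semantic indexing. *SIGIR*, 1999.

H. Javadi and A. Montanari. Nonnegative matrix factorization via archetypal analysis. *JASA*, 115, 2020.

Z. T. Ke and M. Wang. Using SVD for topic modeling. *JASA*, 2022.

Z. T. Ke and J. Wang. Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806, 2024.

J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38, 1999.

R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen. Theorems on positive data: on the uniqueness of NMF. *Computational Intelligence and Neuroscience*, 2008.

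A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Applied Mathematics and Computation*, 24, 1987.

Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

H. Tran, Y. Liu and C. Donnat. Sparse topic modeling via spectral decomposition and thresholding. arXiv:2310.06730, 2023.

Y. Wang. Convergence rates of latent topic models under relaxed identifiability conditions. *Electronic Journal of Statistics*, 13, 2019.

## Appendix A. Stability of an identifiable factorization

Fix a core $(A^\circ,W^\circ)$. Call a pair $(A',W')$ of the same dimensions *admissible* if its entries lie in $[0,1]$ and the columns of $W'$ sum to one.

**Lemma A.1 (Reduction to a change of basis).** For every small $\rho>0$ there is $\eta_0>0$ with the following property. Let $0\le\delta,\eta\le\eta_0$. Let $(A_1,W_1)$ be real matrices within $\delta$ of $(A^\circ,W^\circ)$, and let $(A',W')$ be admissible with $\|A'W'-A_1W_1\|_\infty\le\eta$.

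After relabeling the topics of $(A',W')$, there is a matrix $X$ with zero diagonal and $\|X\|_\infty\le\rho$ such that
$$A_1(I+X)\ge-C\eta,\qquad(I+X)^{-1}W_1\ge-C\eta, \tag{3}$$
$$c\|X\|_\infty-C(\eta+\delta)\le\|A'-A^\circ\|_1\le C(\|X\|_\infty+\eta+\delta). \tag{4}$$

*Proof.* Using pseudoinverses, put $Q_0=A_1^\dagger A'$ and $R=W'W_1^\dagger$. Both are bounded, and $Q_0R=I+O(\eta)$. So $Q=R^{-1}$ exists and equals $Q_0+O(\eta)$. From $A'R=A_1+O(\eta)$ and $Q_0W'=W_1+O(\eta)$ we get
$$A'=A_1Q+O(\eta),\qquad W'=Q^{-1}W_1+O(\eta).$$
Taking column sums in the second identity, and using that $W^\circ$ has rank $K$, gives $\mathbf 1^TQ=\mathbf 1^T+O(\eta+\delta)$.

As $\eta_0\to0$, every limit point of $Q$ is invertible, has unit column sums, and gives a nonnegative factorization of $A^\circ W^\circ$. By identifiability it is a permutation matrix. After relabeling, $Q$ is therefore as close to $I$ as we wish.

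Write $Q=(I+X)\operatorname{diag}(Q_{11},\dots,Q_{KK})$. Then (3) holds, and the column sums give $Q_{kk}=1+O(\|X\|_\infty+\eta+\delta)$. Finally, $A'-A^\circ=A^\circ(Q-I)+O(\eta+\delta)$ and $A^\circ$ has rank $K$, which gives (4). ∎

The next lemma uses two standard facts.

- A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on $(0,\epsilon_0)$ has a convergent Puiseux expansion at $0$, possibly with finitely many negative powers (see Bochnak, Coste and Roy, 1998).
- Suppose $a+a'$ polynomial equations on $\mathbb C^a\times\mathbb C^{a'}$ have degrees at most $(d_i,d_i')$ in the two groups of variables. Then the number of isolated solutions is at most the coefficient of $\alpha^a\beta^{a'}$ in $\prod_i(d_i\alpha+d_i'\beta)$. This is the bihomogeneous Bézout theorem (Morgan and Sommese, 1987).

**Lemma A.2 (Łojasiewicz inequality with few nonlinear variables).** Let $f_1,\dots,f_M$ be real polynomials in $y=(x,z)\in\mathbb R^a\times\mathbb R^b$, of degree at most 2 in $x$ and at most 1 in $z$. Put $\Phi=\max_if_i$. Suppose that $\Phi(0)=0$ and that $\Phi(y)>0$ for $0<\|y\|_\infty\le1$. Then, for $\|y\|_\infty\le1$,
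$$\|y\|_\infty\le C\,\Phi(y)^{1/\Lambda},\qquad\Lambda=4^a\binom{2a+2b}{a}.$$

*Proof.* For $J\subseteq[M]$, let $f_J=(f_i)_{i\in J}$ and
$$\Psi_J(y,\nu)=\Big(f_J(y),\ \sum_{i\in J}\nu_i\nabla f_i(y)\Big),\qquad\nu\in\mathbb R^J.$$
Call $(\omega,\lambda)\in[1,2]^M\times\mathbb R^{a+b}$ *good* if, for all $J$ and all but finitely many $\epsilon>0$, the point $\epsilon\omega_J$ is a regular value of $f_J$ and $(\epsilon\omega_J,\lambda)$ is a regular value of $\Psi_J$. By the theorems of Sard and Fubini, the exceptional set of $\epsilon$ is null for almost every $(\omega,\lambda)$. That set is also semialgebraic, so almost every pair is good.

Fix a good pair with $\lambda\neq0$, and put
$$\mu(\epsilon)=\max\{\langle\lambda,y\rangle:\ \|y\|_\infty\le1,\ f_i(y)\le\epsilon\omega_i\text{ for all }i\}.$$
The feasible set is a neighborhood of $0$ that shrinks to $\{0\}$ as $\epsilon\to0$. Hence $\mu(\epsilon)>0$ and $\mu(\epsilon)\to0$.

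For small $\epsilon$, a maximizer lies in the interior of the unit cube. Let $J$ be its set of active constraints. Their gradients are independent, so $|J|\le a+b$ and there are Lagrange multipliers $\nu$ with
$$\Psi_J(y,\nu)=(\epsilon\omega_J,\lambda). \tag{5}$$
This solution of (5) has a nonsingular Jacobian. Choose it semialgebraically in $\epsilon$. Then $J$ is constant for small $\epsilon$, and after a substitution $\epsilon=\tau^m$ the solution is a convergent Laurent series $v(\tau)$. Also $\mu(\tau^m)=\mu_0\tau^h(1+O(\tau))$ for some $\mu_0\ne0$ and some integer $h\ge1$.

Equation (5) extends to complex $\tau$ in a punctured disc. The Jacobian determinant along $v$ is meromorphic and not identically zero, so it has no zeros in a smaller punctured disc. For each $m$-th root of unity $\zeta$, the point $v(\zeta\tau)$ is thus an isolated complex solution of (5) with the same $\epsilon$. Since $\zeta^h$ takes at least $m/h$ values, the expansion of $\mu$ shows that at least $m/h$ of these solutions are distinct when $\tau$ is small.

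Now group the unknowns as $x$ and $(z,\nu)$. In (5), the $|J|$ constraint equations and the $b$ equations for the $z$-derivatives have degrees at most $(2,1)$. The other $a$ equations have degrees at most $(2,2)$. The Bézout bound gives
$$m/h\le4^a\binom{a+b+|J|}{a}\le\Lambda.$$
Therefore $\mu(\epsilon)\le C\epsilon^{1/\Lambda}$ for small $\epsilon$.

Choose finitely many good pairs whose vectors $\lambda$ satisfy $\|y\|_\infty\le2\max_\lambda\langle\lambda,y\rangle$ for all $y$. A nonzero point $y$ of the unit cube is feasible for each of them with $\epsilon=\Phi(y)$. This proves the claim when $\Phi(y)$ is small, and enlarging $C$ covers the other case. ∎

**Proposition A.3.** Suppose the core has $r$ unanchored topics. Every admissible pair satisfies
$$\mathcal L(A',A^\circ)\le C\|A'W'-A^\circ W^\circ\|_\infty^{\underline\theta(K,r)}.$$

*Proof.* Let $\eta=\|A'W'-A^\circ W^\circ\|_\infty$. The loss is bounded, so we may assume that $\eta$ is small. Apply Lemma A.1 with $\delta=0$. It suffices to bound $X$.

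Let topic $k$ have an anchor word. By (3), $X_{kl}\ge-C\eta$ for all $l$. For each $l\ne k$, some document of the core has $w_k=0<w_l$. Otherwise $Q=I+te_ke_l^T$ would give a second factorization for small $t>0$. (This is the necessary condition of Laurberg et al., 2008.)

Let $w$ be the sum of these documents, and put $v=(I+X)^{-1}w$. Then $v_k\ge-C\eta$ by (3), and $v_l\ge c$ for $l\ne k$ because $X$ is small. Since
$$0=w_k=v_k+\sum_{l\ne k}X_{kl}v_l,$$
row $k$ of $X$ is $O(\eta)$.

We may therefore set all anchored rows of $X$ to zero, changing only the constants in (3) and (4). This finishes the case $r=0$. Otherwise, list the unanchored topics first, so that
$$I+X=\begin{pmatrix}I+U_1&U_2\\0&I\end{pmatrix},\qquad(I+X)^{-1}=R:=\begin{pmatrix}I+V&-(I+V)U_2\\0&I\end{pmatrix},$$
where $U_1+V+U_1V=0$.

Treat $x=(U_1,V)$ and $z=U_2$ as independent variables. Let $\Phi$ be the maximum of the entries of $-A^\circ(I+X)$, $-RW^\circ$ and $\pm(U_1+V+U_1V)$, and of the diagonal entries of $\pm U_1$. By identifiability, $\Phi\le0$ only at the origin. At our point, $\Phi\le C\eta$.

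Lemma A.2 applies with $a=2r^2$ and $b=r(K-r)$, and
$$\Lambda\le\big(8e(a+b)/a\big)^a\le(22K/r)^{2r^2}.$$
If $r=1$, then $U_1=V=0$, so we can take $a=0$ and $\Lambda=1$. ∎

## Appendix B. Estimation error of $\hat A$

*Proof of Theorem 2.* Put $\eta=2\|Z\|_\infty$ and $\zeta=\max_i\|Z_{*i}\|_1$. Step 1 gives $\|\tilde A\hat W-AW\|_\infty\le\eta$. By Proposition A.3, after relabeling, $\|\tilde A_{J*}-A^\circ\|_1\le C\eta^\theta$. For every document $i$,
$$A^\circ(\hat W_{*i}-W_{*i})=(A^\circ-\tilde A_{J*})\hat W_{*i}+O(\eta),$$
so $\|\hat W_{*i}-W_{*i}\|_1\le C\eta^\theta$.

The objective of Step 2, evaluated at $A$, is thus at most $\zeta+C\eta^\theta$. Hence $\|(\hat A-A)W_{*i}\|_1\le2\zeta+C\eta^\theta$ for all $i$. Restricting to $i\in I$ and multiplying by a right inverse of $W^\circ$ gives
$$\|\hat A-A\|_1\le C(\zeta+\eta^\theta).$$

We have $\mathbb E\|Z_{*i}\|_2\le N^{-1/2}$ and $\mathbb E|Z_{ji}|\le2\min(h_j,\sqrt{h_j/N})$. Changing one word of document $i$ changes $\|Z_{*i}\|_1$ and $\|Z_{*i}\|_2$ by at most $2/N$. The bounded differences inequality therefore gives
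$$\mathbb E\eta\le C^*\sqrt{\frac{\log2n}{N}},\qquad\mathbb E\zeta\le2\sum_j\min\Big(h_j,\sqrt{h_j/N}\Big)+\sqrt{\frac{2\log n}{N}}.$$
If $\log2n\le N$, Jensen's inequality yields the stated bound. Otherwise it follows from $\mathcal L\le2K$.

The function $t\mapsto\min(t,\sqrt{t/N})$ is subadditive, so under (1) we may treat each topic separately. At most $sN^q$ of its entries exceed $1/N$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{sN^{q-1}}$. As in Appendix E of Tran, Liu and Donnat (2023), the remaining entries sum to at most
$$\int_0^\infty\min\{N^{-1},(s/t)^{1/q}\}\,dt=\frac{sN^{q-1}}{1-q}.$$
Their sum is also at most 1, so it is at most the square root of this quantity. ∎

## Appendix C. A system of quadratic equations

Put $L=g(d-1)$ and $\mathcal M=\{1-g,\dots,g-1\}$. Split $[L]$ into $g$ consecutive blocks of length $d-1$. Let $\beta(l)\in[g]$ be the block containing $l$, and let $l_j$ be the first element of block $j$. The unknowns are five arrays:
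$$B\in\mathbb R^{[g]\times\mathcal M},\quad E\in\mathbb R^{\mathcal M\times[L]},\quad H\in\mathbb R^{[g]\times[L]},\quad F,G\in\mathbb R^{[g]\times[L+1]}.$$

The notation $u\sim v$ stands for an equation $u=\xi v$ with a given constant $\xi\in[\kappa^{C^*},\kappa^{-C^*}]$. Each equation may have its own constant. For $k,j\in[g]$ and $l\in[L]$, the system is as follows.

- **(R1)** $B_{k,k-j}\sim F_{k,l_j}$, and every other entry of $B$ is zero.
- **(R2)** $(BE)_{kl}\sim F_{k,l+1}$.
- **(R3)** $G_{kl}\sim H_{kl}$ and $G_{k1}\sim G_{k,L+1}$.
- **(C1)** $E_{k-\beta(l),l}\sim H_{kl}$, and every other entry of $E$ is zero.
- **(C2)** $F_{kl}\sim G_{kl}$, and $F_{k,L+1}\sim G_{k+1,L+1}$ if $k<g$.
- **(C3)** $F_{g,L+1}=\delta$.

Let $T=gL$. List the entries $F_{kl}$ with $l\le L$ row by row, and append $F_{g,L+1}$. Multiply the list by a scale factor $\sigma\ge1$, and call the result $y_0,\dots,y_T$. Put $x_i=y_{i(d-1)}$ for $0\le i\le g^2$.

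The equations other than (R2) and (C3) say exactly that each entry of each array is either zero or a specified positive multiple of one $y_t$. In particular, $F_{k,L+1}\sim F_{k+1,1}$ for $k<g$.

The entry $(BE)_{kl}$ is then a positive combination of the products
$$F_{k,l_j}\,F_{k+\beta(l)-j,\,l},\qquad j\in[g],\quad k+\beta(l)-j\in[g].$$
For $j=\beta(l)$, this is $F_{kl}$ times the first entry of its block. For $j>\beta(l)$, the first factor lies in a later block of row $k$. For $j<\beta(l)$, the second factor lies in a later row. So (R2) becomes
$$y_{t+1}=\gamma_t\,x_i\,y_t+P_t(y),\qquad0\le t<T,\quad i=\lfloor t/(d-1)\rfloor. \tag{6}$$
Here $P_t$ is a nonnegative combination of monomials $x_{i'}y_{t'}$, each of which has a factor at or after $x_{i+1}$ in the list.

Each equation has at most $g\le1/\kappa$ terms. Each coefficient is $1/\sigma$ times a product of boundedly many of the constants $\xi^{\pm1}$. We choose $\sigma=\kappa^{-C^*}$ so that the coefficients of each equation sum to at most one. Then all $\gamma_t\ge\gamma$ for some $\gamma=\kappa^{C^*}$. Equation (C3) reads $y_T=\sigma\delta$.

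**Lemma C.1.** Let $\mathcal C=[-\frac14,\frac14]^{T+1}$.

(a) For $|\epsilon|\le\frac14$, (6) has a unique solution $y(\epsilon)\in\mathcal C$ with $y_0=\epsilon$. It is continuous in $\epsilon$ and satisfies $\|y(\epsilon)\|_\infty=|\epsilon|$. Any $y\in\mathcal C$ satisfying (6) up to error $\eta$ is within $2\eta$ of $y(y_0)$.

(b) On $[0,\frac14]$ we have $y(\epsilon)\ge0$, the function $\phi(\epsilon)=y_T(\epsilon)$ is strictly increasing, and
$$(\gamma\epsilon)^\Delta\le\phi(\epsilon)\le(2\epsilon)^\Delta.$$
Moreover, $|\phi(\epsilon)|\asymp|\epsilon|^\Delta$ on a two-sided neighborhood of $0$.

(c) If $0\le\epsilon\le\gamma/8$, then $y(\epsilon)$ is the only solution of (6) in $[0,\infty)^{T+1}$ with $y_T=\phi(\epsilon)$.

*Proof.* (a) On $\mathcal C$, the right side of (6) is $\frac12$-Lipschitz and at most $\frac14\|y\|_\infty$ in absolute value. The claims follow from the contraction principle.

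(b) Iterate (6) starting from $(\epsilon,0,\dots,0)$. All iterates are nonnegative and nondecreasing in $\epsilon$, and hence so is $y(\epsilon)$. The term $\gamma_tx_iy_t$ then gives strict monotonicity of each coordinate, by induction on $t$.

For any nonnegative solution, dropping $P_t$ from the $d-1$ equations of a block gives
$$\gamma x_{i+1}\ge(\gamma x_i)^d. \tag{7}$$
This proves the lower bound on $\phi$.

Every monomial in equation $t$ has a factor with index at least $t$. So $y=y(\epsilon)$ satisfies $y_{t+1}\le\frac14\max_{v\ge t}y_v$ for all $t$. It follows that $\max_{v>t}y_v\le\frac14\max_{v\ge t}y_v$, and hence $y_t$ is nonincreasing in $t$. Therefore (6) gives $y_{t+1}\le x_iy_t+\frac14x_{i+1}$. Iterating through the block and using $x_i\le\frac14$, we obtain
$$x_{i+1}\le x_i^d+\tfrac13x_{i+1}.$$
Thus $2x_{i+1}\le(2x_i)^d$, which proves the upper bound.

By the implicit function theorem, $\phi$ is analytic near $0$. The two bounds show that it vanishes there to order exactly $\Delta$.

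(c) Let $y\ge0$ solve (6) with $y_T=\phi(\epsilon)\le(2\epsilon)^\Delta$. By (7), $x_i\le2\epsilon/\gamma\le\frac14$ for all $i$. Every monomial of (6) contains some $x_i$, so $y_{t+1}\le\frac14\|y\|_\infty$ for all $t$. Hence $\|y\|_\infty=y_0\le\frac14$, and $y=y(y_0)$. Strict monotonicity gives $y_0=\epsilon$. ∎

## Appendix D. The pattern of zeros

### D.1 Construction

Take disjoint sets of topics $\mathcal S_1,\mathcal S_2,\mathcal M,\mathcal T_1,\mathcal T_2$. Here $\mathcal S_1$ and $\mathcal S_2$ are copies of $[g]$, $\mathcal T_1$ is a copy of $[L]$, and $\mathcal T_2$ is a copy of $[L+1]$. Put $\mathcal S=\mathcal S_1\cup\mathcal S_2$ and $\mathcal T=\mathcal T_1\cup\mathcal T_2$.

Give each $i\in\mathcal S\cup\mathcal T$ a twin topic $\bar i$. A superscript $\pm$ denotes a set together with its twins. We call $\mathcal S^\pm$ the *sources* and $\mathcal T^\pm$ the *sinks*. This uses $4g+(2g-1)+(4L+2)=4gd+2g+1$ topics. Any remaining topics are called *spare*.

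Define a partial order in which every source precedes every sink and
$$\mathcal S_1^\pm\prec\mathcal M\prec\mathcal T_1^\pm.$$
There are no other strict relations. Let $\mathfrak A$ be the set of matrices $Q$ with $Q_{ij}=0$ unless $i\preceq j$. It is closed under products and inverses.

We place the five arrays in a $K\times K$ matrix $X\in\mathfrak A$ with zero diagonal, as shown on the left:
$$X:\ \begin{array}{c|ccc}&\mathcal M&\mathcal T_1&\mathcal T_2\\\hline\mathcal S_1&B&0&F\\\mathcal S_2&0&H&G\\\mathcal M&0&-E&0\end{array}\qquad\qquad X-X^2:\ \begin{array}{c|ccc}&\mathcal M&\mathcal T_1&\mathcal T_2\\\hline\mathcal S_1&B&BE&F\\\mathcal S_2&0&H&G\\\mathcal M&0&-E&0\end{array} \tag{8}$$
Entries involving twins are specified in (9) below. Since $X^3=0$, we have $(I+X)^{-1}=I-(X-X^2)$. Each equation (C1)–(C3) is linear in one column of $X$, and each equation (R1)–(R3) is linear in one row of $X-X^2$.

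The pattern consists of the following words and documents. There is one *test* word or document for each equation of Appendix C, and array indices are read as topics through (8).

| Word | Support |
|---|---|
| frame word of topic $i$ | $\{j:i\preceq j\}$ |
| pair word $u^{(k)}$, $k\in\mathcal S$ | $k,\bar k$ |
| guard word of $k\in\mathcal S_1$ | $k$ and $\mathcal T_2^\pm$ |
| test of $E_{ml}\sim H_{kl}$ | $m,k$, all sinks except $l,\bar l$ |
| test of $E_{ml}=0$ | $m$, all sinks except $l,\bar l$ |
| test of $F_{kl}\sim G_{k'l}$ | $k,\overline{k'}$, $\mathcal M$, all sinks except $l,\bar l$ |
| test of (C3), with $(k,l)=(g,L+1)$ | $k$, $\mathcal M$, all sinks except $l,\bar l$ |

| Document | Support |
|---|---|
| frame document of topic $j$ | $\{i:i\preceq j\}$ |
| pair document $w^{(l)}$, $l\in\mathcal T$ | $l,\bar l$ |
| test of $B_{km}\sim F_{kl}$ | $m,\bar l$, all sources except $k,\bar k$ |
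| test of $B_{km}=0$ | $m$, all sources except $k,\bar k$ |
| test of $(BE)_{kl}\sim F_{kl'}$ | $l,\overline{l'}$, all sources except $k,\bar k$ |
| test of (R3), linking columns $l,l'$ in row $k$ | $l,\overline{l'}$, $\mathcal M$, all sources except $k,\bar k$ |

There are at most $C^*K^2$ words and documents. The anchor words are the frame words of the sinks and of the spare topics, so exactly $6g-1$ topics are unanchored.

Fix a $\kappa$-regular model with this pattern. Put $\lambda_k=u^{(k)}_k/u^{(k)}_{\bar k}$ and $\lambda_l=w^{(l)}_l/w^{(l)}_{\bar l}$. These numbers lie in $[\kappa,1/\kappa]$. Complete $X$ by the rules
$$X_{\bar k*}=-\lambda_kX_{k*}\quad(k\in\mathcal S),\qquad X_{*\bar l}=-\lambda_lX_{*l}\quad(l\in\mathcal T). \tag{9}$$
They are equivalent to $u^{(k)}X=0$ and $Xw^{(l)}=0$. We say that $X$ is *built from* the arrays.

Let $u$ be the test word of (C3), with indices $k,l$ as in the table. Let $A^\delta$ be the matrix obtained from $A$ by replacing this row with
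$$u-\delta u_k(e_l-\lambda_le_{\bar l})^T.$$
The new row may have a negative entry, but it is still orthogonal to $w^{(l)}$.

Suppose $X$ is built from arrays, and put $Q=I+X$. By (8), (9) and the tables, the conditions
$$(uQ)_l=0\ \text{ for each test word }u\text{ of }A^\delta,\qquad(Q^{-1}w)_k=0\ \text{ for each test document }w \tag{10}$$
are precisely a system (R1)–(C3). Here $l$ or $k$ is the column or row being tested, and the constants $\xi$ are determined by $(A,W)$. For example, the test of $(BE)_{kl}\sim F_{kl'}$ reads
$$-w_l(BE)_{kl}+\lambda_{l'}w_{\overline{l'}}F_{kl'}=0.$$

### D.2 Factorizations and solutions of the system

**Lemma D.1.** Let $\delta\ge0$.

(a) Up to relabeling and rescaling, every nonnegative factorization of $A^\delta W$ with inner dimension $K$ equals $(A^\delta(I+X),(I+X)^{-1}W)$, where $X$ is built from a solution of (R1)–(C3) with $y\ge0$.

(b) Conversely, every solution with $y\ge0$ and all array entries at most $\kappa^4/4$ gives a nonnegative factorization. Every positive entry of $A$ or $W$ keeps at least half its value.

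(c) There is $\rho>0$, depending on the model, with the following property. Suppose that $X$ has zero diagonal, that $\|X\|_\infty,\delta,\eta\le\rho$, and that
$$A^\delta(I+X)\ge-\eta,\qquad(I+X)^{-1}W\ge-\eta.$$
Then $X$ is within $O(\eta)$ of a matrix built from arrays that satisfy (R1)–(C3) up to errors $O(\eta)$.

*Proof.* (a) The frame words form a matrix $A^f\in\mathfrak A$, and the frame documents form a matrix $W^f\in\mathfrak A$. Both have positive diagonals and so are invertible. Thus $A^\delta W$ has rank $K$, and any factorization has the form $(A^\delta Q,Q^{-1}W)$.

The matrix $A^fQ$ is nonnegative and invertible, so after relabeling it has a positive diagonal. Since
$$(A^fW^f)_{ij}\ge(A^fQ)_{ii}(Q^{-1}W^f)_{ij}\ge0,$$
we get $Q^{-1}W^f\in\mathfrak A$. Hence $Q\in\mathfrak A$, and its diagonal is positive. Rescale so that $Q=I+X$, where $X$ has zero diagonal. Then $u\mapsto uQ$ does not change source or spare coordinates, and $w\mapsto Q^{-1}w$ does not change sink or spare coordinates.

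We now use the following observation repeatedly:
$$\text{if }uw=0,\text{ then the nonnegative vectors }uQ\text{ and }Q^{-1}w\text{ have disjoint supports.} \tag{11}$$

Applied to a pair word and a pair document, (11) shows that $u^{(k)}Q$ vanishes on the sinks and that $Q^{-1}w^{(l)}$ vanishes on the sources. Both vectors also vanish on $\mathcal M$. For $k\in\mathcal S_2$ and $l\in\mathcal T_2$, this follows from the partial order. For the other cases, fix $m\in\mathcal M$.

- If $l\in\mathcal T_1$, let $u$ be the test word involving $E_{ml}$. It is orthogonal to $w^{(l)}$, and $(uQ)_m=u_m>0$. So $(Q^{-1}w^{(l)})_m=0$.
- If $k\in\mathcal S_1$, let $w$ be the (R1) test document involving $B_{km}$. It is orthogonal to $u^{(k)}$, and $(Q^{-1}w)_m=w_m>0$. So $(u^{(k)}Q)_m=0$.

Thus $u^{(k)}Q=u^{(k)}$ and $Q^{-1}w^{(l)}=w^{(l)}$, which is (9).

The guard word of $k\in\mathcal S_1$ is orthogonal to $w^{(l)}$ for $l\in\mathcal T_1$, so (11) gives $X_{kl}=0$. Hence $X$ is built from arrays. Each test word is orthogonal to the pair document of its column, and each test document is orthogonal to the pair word of its row. So (11) gives (10).

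Finally, the (R2) test document $w$ involving $(BE)_{kl}$ satisfies $(Q^{-1}w)_m=E_{ml}w_l$ for $m\in\mathcal M$. Therefore $E\ge0$, which gives $y_t\ge0$ for $t<T$. Also $y_T=\sigma\delta\ge0$.

(b) All arrays are nonnegative. By (9), $\|X\|_\infty\le\kappa^2/4$, and hence $\|X-X^2\|_\infty\le\kappa^2/2$. Since $K\le1/\kappa$, regularity shows that positive entries keep at least half their value. It remains to examine the positions where $A$ or $W$ is zero.

Zeros of frame words and frame documents are preserved because $Q\in\mathfrak A$. Pair words and pair documents are unchanged. So are the source and spare coordinates of all words, and the sink and spare coordinates of all documents.

The guard word $u$ of $k$ stays zero on $\mathcal T_1^\pm$ and takes the values $u_kB_{km}\ge0$ on $\mathcal M$.

A transformed test word vanishes at $l$ by (10). It then vanishes at $\bar l$, because $uQw^{(l)}=uw^{(l)}=0$. On $\mathcal M$, it is unchanged for (C1) and positive for (C2) and (C3).

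In the same way, a transformed test document vanishes at $k$ and $\bar k$. On $\mathcal M$, it is unchanged for (R1), equals $E_{ml}w_l\ge0$ for (R2), and is positive for (R3). This covers all entries.

(c) Put $Q=I+X$, and suppose $uw=0$. The products $(uQ)_i(Q^{-1}w)_i$ are at least $-C\eta$ and sum to zero, so each is $O(\eta)$. For small $\rho$, this gives an approximate form of (11):
$$w_i\ge\kappa\ \Rightarrow\ (uQ)_i=O(\eta),\qquad u_i\ge\kappa\ \Rightarrow\ (Q^{-1}w)_i=O(\eta). \tag{12}$$

If $i\not\preceq j$, the frame word of $i$ is orthogonal to the frame document of $j$. So $(A^fQ)_{ij}=O(\eta)$. Thus $Q$ is within $O(\eta)$ of $\mathfrak A$, and we may set its entries outside the partial order to zero.

Now apply (12) to the orthogonal pairs used in (a). It gives, in turn,
$$u^{(k)}X=O(\eta),\qquad Xw^{(l)}=O(\eta),\qquad X_{\mathcal S_1\mathcal T_1}=O(\eta),$$
and then (10) up to $O(\eta)$. Replace $X$ by the matrix built from its own blocks $B,E,F,G,H$. This changes $X$, $Q^{-1}$ and the left sides in (10) by $O(\eta)$. ∎

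## Appendix E. Proofs of the lower bounds and exact rates

Fix a $\kappa$-regular model with the pattern. For small $\delta\ge0$, let $D^\delta=A^\delta W\Gamma^{-1}$, where $\Gamma$ is the diagonal matrix of column sums of $A^\delta W$.

**Lemma E.1 (A curve of identifiable models).** Let $0\le\epsilon\le\kappa^{C^*}$, with $C^*$ sufficiently large, and put $\delta=\phi(\epsilon)/\sigma\le(2\epsilon)^\Delta$. Then $D^\delta=A'W'$ for an identifiable model $(A',W')$ in which every anchor word of $A$ is still an anchor word. Moreover,
$$\mathcal L(A',A)\ge\kappa^{C^*}\epsilon,\qquad\chi^2\big(D^\delta_{*i}\,\big\|\,[D_0]_{*i}\big)\le4\delta^2/\kappa^4\quad\text{for all }i.$$

*Proof.* The arrays corresponding to $y(\epsilon)$ have entries at most $\kappa^{-C^*}\epsilon$, so Lemma D.1(b) applies. It gives a nonnegative factorization $(A^\delta Q,Q^{-1}W)$, which is unique by Lemmas D.1(a) and C.1(c).

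Normalize the columns of $A^\delta Q$ to obtain $A'$, and put the compensating factors and $\Gamma^{-1}$ into $W'$. The columns of $W'$ sum to one because those of $A'$ and $D^\delta$ do. Rescaling preserves identifiability. Anchor words are preserved because the sink and spare rows of $X$ vanish.

Consider the guard word $u$ of $1\in\mathcal S_1$. Its positive entries remain at least $\kappa/2$ in $uQ$. It also gains the entry $u_1B_{1,0}\ge\kappa^{C^*}\epsilon$ at $0\in\mathcal M$. The column sums of $A^\delta Q$ are at most 2. So this row of $A'$ has more entries of size at least $\kappa^{C^*}\epsilon$ than the same row of $A$ has nonzero entries. This proves the bound on $\mathcal L$, whatever the permutation.

Let $j$ be the index of the test word of (C3). Column $i$ of $A^\delta W$ is $[D_0]_{*i}+t_ie_j$, where $|t_i|\le\delta/\kappa$. The number $t_i$ can be nonzero only for test documents, entrywise positive documents, and the frame documents of the two sinks involved in (C3).

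Each of these documents shares a topic with word $j$. Indeed, every test document meets $\mathcal M\cup\mathcal T_1$, and the other documents listed contain all sources. Hence $[D_0]_{ji}\ge\kappa^2$ whenever $t_i\ne0$. In that case,
$$\chi^2\big(D^\delta_{*i}\,\big\|\,[D_0]_{*i}\big)=\frac{t_i^2}{(1+t_i)^2}\Big(\frac1{[D_0]_{ji}}-1\Big)\le\frac{4\delta^2}{\kappa^4}.\qquad∎$$

**Lemma E.2 (Every good fit follows the curve).** There are $c,C>0$, depending on $(A,W)$, such that the following holds. Let $0\le\delta,\eta\le c$, and let $(A',W')$ be any model with $\|A'W'-D^\delta\|_\infty\le\eta$.

(a) If $\delta=0$, then $\mathcal L(A',A)\le C\eta^{1/\Delta}$.

(b) If $\eta\le c\delta$, then $\mathcal L(A',A)\ge c\delta^{1/\Delta}$.

*Proof.* Lemma E.1 with $\epsilon=0$ shows that $(A,W)$ is identifiable. Apply Lemma A.1 to this core with $(A_1,W_1)=(A^\delta,W\Gamma^{-1})$, which is within $O(\delta)$ of it. The relabeled $A'$ is close to $A$, whose columns are distinct, so $\mathcal L(A',A)=\|A'-A\|_1$.

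By Lemma D.1(c), the resulting $X$ determines a small vector $y$ that satisfies (6) and $y_T=\sigma\delta$ up to $O(\eta)$. Put $\epsilon=y_0$. Lemma C.1(a) gives $y=y(\epsilon)+O(\eta)$. Together with (4), this yields
$$|\phi(\epsilon)-\sigma\delta|\le C\eta,\qquad c|\epsilon|-C(\eta+\delta)\le\mathcal L(A',A)\le C(|\epsilon|+\eta+\delta).$$
Both claims follow from $|\phi(\epsilon)|\asymp|\epsilon|^\Delta$ and $\Delta\ge2$. ∎

*Proof of Theorem 3.* (a) Identifiability is the case $\epsilon=0$ of Lemma E.1, and the unanchored topics were counted in Appendix D.1. Lemma E.2(a) gives $\theta(A,W)\ge1/\Delta$. The models of Lemma E.1 satisfy $\mathcal L(A',A)\ge c\epsilon$ and $\|D^\delta-D_0\|_\infty\le C\epsilon^\Delta$. Letting $\epsilon\to0$ gives the reverse inequality.

(b) Apply Lemma E.1 with $\epsilon=\frac12\kappa^{C^*}(nN)^{-1/(2\Delta)}$, where $C^*\ge3$ is sufficiently large. Then (2) holds and $\delta\le\kappa^3/\sqrt{nN}$. The Kullback–Leibler divergence between the two laws of $D$ is at most $4nN\delta^2/\kappa^4\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

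Since $\mathcal L$ satisfies the triangle inequality, no estimate is at distance less than $\mathcal L(A',A)/2$ from both $A$ and $A'$. The two failure probabilities therefore sum to at least $\frac12$. ∎

*Proof of Theorem 4.* A maximum likelihood estimator minimizes $\sum_i\mathrm{KL}(D_{*i}\,\|\,[A'W']_{*i})$. At the true model, this sum has expectation at most $np/N$, because $\mathrm{KL}\le\chi^2$. Pinsker's inequality and the triangle inequality then give
$$\mathbb E\|\hat A\hat W-D_0\|_\infty\le C_0/\sqrt N$$
under every model, with $C_0$ depending only on $n$ and $p$. It suffices to treat estimators with this property.

The upper bound follows from Lemma E.2(a), the boundedness of the loss, and Jensen's inequality.

For the lower bound, take $\delta=t/\sqrt N$ with $t=2C_0/c$, where $c$ is the constant of Lemma E.2. For large $N$, this $\delta$ is covered by Lemma E.1, since $\phi$ is continuous and strictly increasing with $\phi(0)=0$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the data under $D_0$ and $D^\delta$.

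By Markov's inequality, the event $\mathcal E=\{\|\hat A\hat W-D^\delta\|_\infty\le c\delta\}$ has $\mathbb P'(\mathcal E)\ge\frac12$. By the Cauchy–Schwarz inequality and Lemma E.1,
$$\mathbb P(\mathcal E)\ge\frac{\mathbb P'(\mathcal E)^2}{1+\chi^2(\mathbb P'\|\mathbb P)}\ge\frac14\exp(-4nt^2/\kappa^4).$$
The right side does not depend on $N$. On $\mathcal E$, Lemma E.2(b) gives $\mathcal L(\hat A,A)\ge cN^{-1/(2\Delta)}$. ∎

*Proof of Theorem 1.* Apply Proposition A.3 with the model as its own core. Since $\underline\theta(K,r)$ is nonincreasing in $r$, we get $\theta^*(K,r)\ge\underline\theta(K,r)$. The upper bound on $\log(1/\theta^*)$ follows from $2\log(22K/r)\le7\log(eK/r)$.

For the lower bound, let $K\ge11$ and $5\le r\le K$, and put
$$g=\min\Big\{\Big\lfloor\frac{r+1}6\Big\rfloor,\Big\lfloor\frac{K-1}{10}\Big\rfloor\Big\},\qquad d=1+\Big\lfloor\frac{K-6g-1}{4g}\Big\rfloor.$$
Then $g\ge1$, $d\ge2$, $6g-1\le r$ and $K\ge4gd+2g+1$. Also $r/20\le g\le r/5$.

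Since $K\ge10g+1$, we have $K-6g-1\ge4K/11$, and so $d\ge5K/(11r)$. Hence $eK/r\le6d\le d^4$. Theorem 3(a) now gives
$$\log\frac1{\theta^*(K,r)}\ge g^2\log d\ge\frac{r^2}{1600}\log\frac{eK}r.\qquad∎$$
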